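\documentclass[11pt]{article}

\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue,urlcolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\Prob}{\mathbb P}
\newcommand{\1}{\mathbf 1}
\newcommand{\eps}{\varepsilon}
\newcommand{\KL}{D_{\mathrm{KL}}}
\newcommand{\sgn}{\operatorname{sgn}}
\newcommand{\MCErr}{\operatorname{MCErr}}
\newcommand{\SC}{\operatorname{SC}}

\title{A Short Proof of the Sharp Sample Complexity\\ of Multilevel Multicalibration}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
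\maketitle

\begin{abstract}
A multilevel property is a list of $k$ statistics, such as mean, variance, and skewness, each of which can be identified once the earlier ones are known. Lu, Balasubramanian, Podkopaev, and Kasiviswanathan proved that, under regularity conditions, multicalibrating such a property to error $\eps$ over a group family $\mathcal G$ takes $O(\eps^{-(k+2)}+\eps^{-2}\log|\mathcal G|)$ samples, and that $\Omega(\eps^{-(k+2)}/\log^{k+2}(1/\eps))$ samples are needed for polylogarithmically many binary groups.

We give a short, self-contained proof of both bounds. The lower bound follows from one covering argument, which replaces the approximation of threshold functions, the induction over levels, and the separate analysis of the last level. The argument also removes the logarithmic loss. For polynomial-size group families, the sample complexity is therefore $\Theta(\eps^{-(k+2)})$ for every fixed $k\ge1$.
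\end{abstract}

\tableofcontents

\section{Introduction}

A forecast is calibrated when it correctly describes the outcomes in the cases where it is issued~\cite{dawid}. It is multicalibrated when this remains true inside each group of a given family~\cite{hkrr}. Some statistics cannot be calibrated alone. Two populations with equal variances and different means have a larger variance when pooled, so even a perfect variance forecast can be miscalibrated. The remedy is to forecast the mean as well and to condition on both numbers~\cite{jung,scope}.

Lu, Balasubramanian, Podkopaev, and Kasiviswanathan~\cite{lbpk} extended this idea to $k$ levels. Each level has a residual function, which may involve the predictions at all earlier levels. Their main theorem says that $\widetilde\Theta(\eps^{-(k+2)})$ samples are necessary and sufficient for multicalibration error $\eps$. Its hardest step is to show that a small group family forces every multicalibrated predictor to be accurate. The purpose of this paper is to prove the theorem more simply, chiefly by finding a different argument for that step.

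\subsection{Main Results}

We use the model of~\cite{lbpk} and add no hypotheses.

\paragraph{Lower Bound.}
For all small $\eps$, there is a family of $O(\log^4(1/\eps))$ binary groups for which every learner, randomized or not, needs
\[
n=\Omega\bigl(\eps^{-(k+2)}\bigr)
\]
samples (Theorem~\ref{thm:lower}). This implies \cite[Theorem~3.2]{lbpk}, which allows $\eps^{-\kappa}$ groups for any fixed $\kappa>0$, and improves its conclusion by a factor $\log^{k+2}(1/\eps)$. The family built in their proof has $O(\log^3(1/\eps))$ members, so ours is larger by one logarithm.

\paragraph{Upper Bound.}
For every finite family $\mathcal G$,
\[
n=O\bigl(\eps^{-(k+2)}+\eps^{-2}\log|\mathcal G|\bigr)
\]
samples suffice (Theorem~\ref{thm:upper}). This is \cite[Corollary~4.9]{lbpk}. We keep their learner, shorten its analysis, and drop their topological hypotheses.

\paragraph{Canonical Properties.}
The two bounds now agree up to constants. The three examples of~\cite{lbpk} have sample complexity $\Theta(\eps^{-4})$ or $\Theta(\eps^{-5})$, and the scalar mean has sample complexity $\Theta(\eps^{-3})$.

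\subsection{Proof Overview}

\paragraph{Lower Bound.}
As in~\cite{lbpk}, the contexts form a grid in the property space, and a hidden bit at each context slightly moves its true property vector. Let $U$ be the distance from the prediction to the true vector at a random context. If $U$ is usually small, the predictor reveals most of the bits, which is impossible with few samples. The task is to bound $U$.

The proof in~\cite{lbpk} does this one coordinate at a time. It multiplies each residual by a threshold function, and approximates these functions using a theorem on subsampled Walsh systems from~\cite{online}. An induction handles the first $k-1$ coordinates. The last coordinate carries the hidden bits, and its error is split into three parts that are bounded separately.

We work one distance scale at a time instead. Fix a prediction $p$. The contexts whose true vectors lie at distance about $r$ from $p$ are covered by $O(1)$ cubes whose side is a small multiple of $r$. On each cube, some coordinate of the residual has a constant sign and size $\Omega(r)$, so nothing cancels. Groups obtained by giving the cubes random signs detect the residual on any one cube, up to a fraction $\delta$ of the total residual. Hence
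\[
\E\bigl[U\1\{r\le U<2r\}\bigr]\lesssim\eps+\delta\,\E U .
\]
There are $O(\log(1/\eps))$ scales. If $\delta$ is a small multiple of $1/\log(1/\eps)$, summing over them shows that $\delta\,\E U\lesssim\eps$. Dividing by $r$ and summing a geometric series then gives $\Prob[U\ge t]\lesssim\eps/t$, with no logarithm. A two-point test at each context finishes the proof, so we also need no packing of the hidden bits.

\paragraph{Upper Bound.}
The multicalibration error is the maximum of finitely many linear objectives. The learner keeps exponential weights on them, and chooses each prediction rule so that the weighted objective is small for every admissible outcome law. We apply Markov's inequality to two exponential potentials. Their product bounds the population error of the averaged rule directly.

\subsection{Related Work}

\paragraph{Multicalibration and Sample Complexity.}
The closest works are~\cite{lbpk} and the paper of Collina, Lu, Noarov, and Roth~\cite{clnr} on which it builds. The latter proved the rate $\widetilde\Theta(\eps^{-3})$ for scalar means. From these papers we take the perturbed grid and the plan of passing from calibration to accuracy to decoding. Our groups are the $k$-dimensional version of those in the first version of~\cite{clnr}. That construction, inspired by~\cite{gorss}, labels dyadic intervals with nearly orthogonal sign vectors and then assembles thresholds from them. Our contribution is to use the cells directly, through Lemma~\ref{lem:sign} and Proposition~\ref{prop:tail}.

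Okoroafor~\cite{okoroafor} uses Assouad's method, as we do, to prove a lower bound without logarithms for the stronger requirement of swap multicalibration of scalar means. We know of no earlier sharp bound for ordinary multicalibration with polylogarithmically many groups, even for $k=1$.

\paragraph{Sketching and Coverings.}
Lemma~\ref{lem:cell} is the standard observation that an incoherent matrix answers point queries with error proportional to the $\ell_1$ norm; see Nelson, Nguyen, and Woodruff~\cite{nnw}. Covering a set by cubes whose size is proportional to their distance from a point is the classical idea of a Whitney decomposition.

\paragraph{Online Forecasting.}
The learner in Section~\ref{sec:upper} is that of~\cite{lbpk}, and descends from online multiobjective optimization~\cite{lee,nrrx} and the online-to-batch conversion in~\cite{clnr}. Noarov and Roth~\cite{deterministic} use the same weights on pairs of a group and a sign array for scalar means. Our analysis condenses the usual regret and martingale arguments, and we claim no new algorithmic idea.

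\paragraph{Organization.}
Section~\ref{sec:setup} fixes the model. The lower bound is in Section~\ref{sec:lower}, the upper bound in Section~\ref{sec:upper}, and the examples in Section~\ref{sec:examples}.

\section{Basic Setup}\label{sec:setup}

The definitions are those of~\cite{lbpk}, except that we also allow $k=1$. An unmarked norm $\|\cdot\|$ is the maximum norm on $\R^k$, and logarithms are natural.

\subsection{Sequential Conditional Identifiability}

Let $\mathcal M$ be a nonempty class of laws on a standard Borel space $\mathcal Y$, and let $\mathcal P=\mathcal P_1\times\dots\times\mathcal P_k\subset\R^k$ be a compact rectangle. Write $p_{<j}=(p_1,\dots,p_{j-1})$. A \emph{$k$-level property} is a map $\Gamma:\mathcal M\to\mathcal P$. It comes with jointly measurable \emph{residuals} $R_j(p_{<j},p_j,y)$, $j\in[k]$, which are integrable in $y$ under every $\mu\in\mathcal M$. We abbreviate them to $R_j(p,y)$, collect them in a vector $R(p,y)$, and put $R(p,\mu)=\E_{Y\sim\mu}R(p,Y)$. We assume throughout that $\Gamma$ is \emph{sequentially conditionally identifiable}: whenever $p_{<j}=\Gamma_{<j}(\mu)$,
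\[
R_j(p,\mu)=0\quad\Longleftrightarrow\quad p_j=\Gamma_j(\mu).
\]

\subsection{Multicalibration Error}

Let $\mathcal X$ be a standard Borel space of contexts. A distribution $\mathsf D$ of $(X,Y)$ on $\mathcal X\times\mathcal Y$ is \emph{$\mathcal M$-compatible} if the conditional law of $Y$ given $X$ lies in $\mathcal M$ almost surely. A \emph{randomized predictor} is a Markov kernel $x\mapsto\Pi_x$ from $\mathcal X$ to $\mathcal P$. Its prediction $P\sim\Pi_X$ is independent of $Y$ given $X$. A \emph{group} is a measurable function $g:\mathcal X\to[0,1]$, called binary if its values lie in $\{0,1\}$. For a finite nonempty family $\mathcal G$ of groups,
\[
\MCErr^\Gamma_{\mathsf D}(\Pi;\mathcal G)
:=\max_{g\in\mathcal G}\ \E\,\bigl\|\E[g(X)R(P,Y)\mid P]\bigr\|_1 .
\]
The error is $+\infty$ if $R(P,Y)$ is not integrable.

\subsection{Minimax Sample Complexity}

A learner maps $\mathcal G$, $n$ independent samples from $\mathsf D$, and a random seed to a randomized predictor. We say that it \emph{achieves error $\eps$} on $(\mathsf D,\mathcal G)$ if its output has multicalibration error at most $\eps$ with probability at least $2/3$. For $\kappa>0$, let $\SC^{(\kappa)}_{\Gamma,\mathcal M}(\eps)$ be the least $n$ with which some learner achieves error $\eps$ for all context spaces, all $\mathcal M$-compatible $\mathsf D$, and all $\mathcal G$ of size at most $\lceil\eps^{-\kappa}\rceil$.

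\subsection{Standard Facts}

The proofs of the two bounds rely on three textbook facts.
\begin{enumerate}[label=(F\arabic*)]
\item\label{f:hoeffding} \emph{Hoeffding's inequality}~\cite{hoeffding}. A sum of $N$ independent uniform signs exceeds $\delta N$ in absolute value with probability at most $2\exp(-\delta^2N/2)$.
\item\label{f:test} \emph{The two-point bound with Pinsker's inequality}~\cite[Chapter~2]{tsybakov}. A randomized test between two equally likely laws $\nu_0,\nu_1$ errs with probability at least $\frac12\bigl(1-\sqrt{\KL(\nu_0\|\nu_1)/2}\bigr)$.
\item\label{f:separate} \emph{Separation.} For disjoint nonempty convex sets $F,O\subset\R^m$, there is $q\ne0$ with $\langle q,f\rangle\le\langle q,o\rangle$ for all $f\in F$ and $o\in O$.
\end{enumerate}

\section{The Lower Bound}\label{sec:lower}

We construct the distributions and the groups, prove a tail bound on the prediction error, and use it to guess the hidden bits.

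\subsection{Regularity Assumptions}

The following is \cite[Assumption~3.1]{lbpk}. We have omitted the terms $R_j(v,\mu_v)$ that appear there, since they vanish by~(i) and identifiability.

\begin{assumption}[Witness Family]\label{ass:lower}
There are a nondegenerate compact rectangle $\mathcal R_0\subset\operatorname{int}\mathcal P$, laws $\mu_v\in\mathcal M$ for $v\in\mathcal R_0$, and positive constants $c_{\mathrm{anti}},C_{\mathrm{lip}},C_{\mathrm{prev}},C_{\mathrm{KL}}$ such that, for all $v,v'\in\mathcal R_0$, $p\in\mathcal P$, and $j\in[k]$:
\begin{enumerate}[label=(\roman*)]
\item $\Gamma(\mu_v)=v$;
\item $\sgn(p_j-v_j)\,R_j(v_{<j},p_j,\mu_v)\ge c_{\mathrm{anti}}|p_j-v_j|$;
\item $|R_j(v_{<j},p_j,\mu_v)|\le C_{\mathrm{lip}}|p_j-v_j|$;
\item $|R_j(p_{<j},p_j,\mu_v)-R_j(v_{<j},p_j,\mu_v)|\le C_{\mathrm{prev}}\sum_{i<j}|p_i-v_i|$;
\item $\KL(\mu_v\|\mu_{v'})\le C_{\mathrm{KL}}\|v-v'\|_2^2$.
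\end{enumerate}
\end{assumption}

With $B:=C_{\mathrm{lip}}+kC_{\mathrm{prev}}$, conditions (iii) and (iv) give
\begin{equation}\label{eq:size}
\|R(p,\mu_v)\|\le B\|p-v\| .
\end{equation}

\subsection{Main Result}

\begin{theorem}[Sharp Lower Bound]\label{thm:lower}
Under Assumption~\ref{ass:lower}, there are $c_0,C_0,\eps_0>0$, depending only on $k$, $\mathcal R_0$, and the constants in the assumption, with the following property. For every $\eps\in(0,\eps_0]$ there are a finite context space, a family $\mathcal G$ of at most $C_0\log^4(1/\eps)$ binary groups, and finitely many $\mathcal M$-compatible distributions $\mathsf D_\theta$, such that any learner achieving error $\eps$ on every $(\mathsf D_\theta,\mathcal G)$ uses
\[
n\ge c_0\,\eps^{-(k+2)}
\]
samples. In particular, for each fixed $\kappa>0$, we have $|\mathcal G|\le\eps^{-\kappa}$ for all sufficiently small $\eps$.
\end{theorem}

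\subsection{The Candidate Distributions}

Fix a cube $\ell+[0,d]^k\subseteq\mathcal R_0$ with $d>0$. Let $\eta\in[\eps,d/4]$; it will be a constant multiple of $\eps$. Put $Q:=\lfloor d/(2\eta)\rfloor\ge\max\{2,d/(4\eta)\}$ and
\[
\mathcal X:=\ell+2\eta\,\{0,\dots,Q-1\}^k .
\]
Let $e_k$ be the last coordinate vector. For each $\theta\in\{0,1\}^{\mathcal X}$, define
\[
v_\theta(x):=x+\eta\,\theta_xe_k\in\mathcal R_0 .
\]
Under $\mathsf D_\theta$, the context $X$ is uniform on $\mathcal X$, and $Y$ has conditional law $\mu_{v_\theta(X)}$. Distinct contexts are at least $2\eta$ apart, while their displacements differ by at most $\eta$. Therefore
\begin{equation}\label{eq:bilip}
\tfrac12\|x-x'\|\le\|v_\theta(x)-v_\theta(x')\|\le2\|x-x'\|
\qquad(x,x'\in\mathcal X).
\end{equation}

\subsection{Residuals of Nearby Laws}

The next lemma deals with the dependence between levels once and for all.

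\begin{lemma}[Nearby Residuals Do Not Cancel]\label{lem:sign}
There is $\gamma\in(0,1)$, depending only on $k$, $c_{\mathrm{anti}}$, and $C_{\mathrm{prev}}$, with the following property. For all distinct $p\in\mathcal P$ and $v\in\mathcal R_0$, there are $j\in[k]$ and $\sigma\in\{\pm1\}$ such that
\[
\sigma R_j(p,\mu_u)\ge\gamma\|p-u\|
\qquad\text{for all $u\in\mathcal R_0$ with }\|u-v\|\le\gamma\|p-v\| .
\]
\end{lemma}

\begin{proof}
Set $\lambda:=\min\{1/2,\ c_{\mathrm{anti}}/(8kC_{\mathrm{prev}})\}$ and $\gamma:=\lambda^k\min\{1,c_{\mathrm{anti}}/8\}$, and write $r:=\|p-v\|$. Let $j$ be the first index with $|p_j-v_j|\ge\lambda^{k-j}r$. It exists because some coordinate of $p-v$ has absolute value $r$. Put $s:=\lambda^{k-j}r$ and $\sigma:=\sgn(p_j-v_j)$.

We have $|p_i-v_i|\le\lambda s$ for $i<j$, and $\|u-v\|\le\gamma r\le\lambda s$. Hence $\sigma(p_j-u_j)\ge s/2$, and $|p_i-u_i|\le2\lambda s$ for $i<j$. Conditions (ii) and (iv), applied at $u$, give
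\[
\sigma R_j(p,\mu_u)
\ge\frac{c_{\mathrm{anti}}s}{2}-2kC_{\mathrm{prev}}\lambda s
\ge\frac{c_{\mathrm{anti}}s}{4}
\ge2\gamma r
\ge\gamma\|p-u\| .\qedhere
\]
\end{proof}

\subsection{The Group Family}

Let $r_h:=2^{h-1}\eps$, and let $L$ be the first index with $r_L\ge d$. For $h\in[L]$, tile $\R^k$ by a grid of half-open cubes of side $\gamma r_h/2$. Their nonempty intersections with $\mathcal X$ are the \emph{cells} of a partition $\mathcal C_h$. Define
\[
K:=\Bigl(\frac{16}{\gamma}+2\Bigr)^k,\qquad
A:=\frac{K\max\{3,B\}}{\gamma},\qquad
\delta:=\frac1{2AL},\qquad
N:=\bigl\lceil4\delta^{-2}\log|\mathcal X|\bigr\rceil .
\]
The constants $K$ and $A\ge1$ do not depend on $\eps$ or $\eta$.

For each $h$, label the cells $C\in\mathcal C_h$ with vectors $z^{h,C}\in\{\pm1\}^N$ so that
\begin{equation}\label{eq:code}
|\langle z^{h,C},z^{h,C'}\rangle|\le\delta N\qquad(C\ne C').
\end{equation}
Such labels exist: by \ref{f:hoeffding}, independent uniform labels fail with probability at most $\binom{|\mathcal X|}{2}\cdot2\exp(-\delta^2N/2)<1$. For $x\in C\in\mathcal C_h$, put $w_{h,i}(x):=z^{h,C}_i$. The groups are
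\[
\mathcal G:=\{1\}\cup\bigl\{(1+w_{h,i})/2:\ h\in[L],\ i\in[N]\bigr\}.
\]
They are binary and do not depend on $\theta$. Both $L$ and $\log|\mathcal X|$ are $O(\log(1/\eps))$, so $|\mathcal G|\le1+LN=O(\log^4(1/\eps))$.

\subsection{From Multicalibration to Prediction Accuracy}

In this subsection, fix $\theta$ and a predictor $\Pi$ with $\MCErr^\Gamma_{\mathsf D_\theta}(\Pi;\mathcal G)\le\eps$. Write
\[
U:=\|P-v_\theta(X)\|,\qquad Z:=R(P,\mu_{v_\theta(X)})=\E[R(P,Y)\mid X,P].
\]

\begin{lemma}[The Groups Control the Worst Cell]\label{lem:cell}
For every $h\in[L]$,
\[
\E\max_{C\in\mathcal C_h}\bigl\|\E[\1_C(X)Z\mid P]\bigr\|\le3\eps+\delta B\,\E U .
\]
\end{lemma}

\begin{proof}
By \eqref{eq:code}, the function $\frac1N\sum_iz^{h,C}_iw_{h,i}$ equals $1$ on $C$ and is at most $\delta$ in absolute value elsewhere. Therefore
\[
\bigl\|\E[\1_C(X)Z\mid P]\bigr\|
\le\frac1N\sum_{i=1}^N\bigl\|\E[w_{h,i}(X)Z\mid P]\bigr\|+\delta\,\E\bigl[\|Z\|\bigm|P\bigr].
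\]
The right side does not depend on $C$, so it suffices to bound its expectation. Multicalibration gives $\E\|\E[g(X)Z\mid P]\|\le\eps$ for all $g\in\mathcal G$, including $g=1$. Each $w_{h,i}$ equals $2g-1$ for some $g\in\mathcal G$, so each term of the sum has expectation at most $3\eps$. Finally, $\|Z\|\le BU$ by \eqref{eq:size}.
\end{proof}

\begin{proposition}[Tail Bound for the Prediction Error]\label{prop:tail}
For every $t\ge\eps$,
\[
\Prob[U\ge t]\le\frac{9A\eps}{t}.
\]
\end{proposition}

\begin{proof}
Split $[\eps,\infty)$ into the intervals $I_h:=[r_h,2r_h)$ for $h<L$ and $I_L:=[r_L,\infty)$. Let
\[
m:=\max_{h\in[L]}\E\bigl[U\1\{U\in I_h\}\bigr],
\]
which is finite because $\mathcal P$ is bounded.

Fix $h\in[L]$ and $p\in\mathcal P$, and consider the shell $S:=\{x\in\mathcal X:\|p-v_\theta(x)\|\in I_h\}$. Its diameter is at most $8r_h$. For $h<L$ this follows from \eqref{eq:bilip}, and for $h=L$ it holds because $\mathcal X$ has diameter at most $d\le r_L$. Hence $S$ meets at most $K$ cells of $\mathcal C_h$.

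Let $C$ be one of these cells, and pick $x_0\in C\cap S$. By \eqref{eq:bilip}, every $x\in C$ satisfies
\[
\|v_\theta(x)-v_\theta(x_0)\|\le\gamma r_h\le\gamma\|p-v_\theta(x_0)\| .
\]
Lemma~\ref{lem:sign} therefore gives a single pair $(j,\sigma)$ with $\sigma R_j(p,\mu_{v_\theta(x)})\ge\gamma\|p-v_\theta(x)\|$ for all $x\in C$. Integrating against the conditional law of $X$ given $P=p$ yields
\[
\gamma\,\E[\1_C(X)U\mid P=p]\le\bigl\|\E[\1_C(X)Z\mid P=p]\bigr\| .
\]
Summing over the cells that meet $S$, we obtain
\[
\E\bigl[U\1\{U\in I_h\}\bigm|P=p\bigr]\le\frac K\gamma\max_{C\in\mathcal C_h}\bigl\|\E[\1_C(X)Z\mid P=p]\bigr\| .
\]
Now average over $p$ and apply Lemma~\ref{lem:cell}. Since $\E U\le\eps+Lm$ and $A\delta=1/(2L)$,
\[
m\le A(\eps+\delta\,\E U)\le A\eps+\frac\eps2+\frac m2 .
\]
Thus $m\le3A\eps$. Finally, suppose $t\in I_h$. The scales $r_i$ with $i>h$ exceed $t$ and double at each step, so Markov's inequality on each interval gives
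\[
\Prob[U\ge t]\le\frac mt+\sum_{h<i\le L}\frac m{r_i}\le\frac{3m}{t}\le\frac{9A\eps}{t}.\qedhere
\]
\end{proof}

\subsection{Proof of the Main Theorem}

The last step is Assouad's argument~\cite{assouad}, which we write out.

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Take $\eta:=216A\eps$, with $\eps$ small enough that $\eta\le d/4$. Suppose a learner achieves error $\eps$ on every $(\mathsf D_\theta,\mathcal G)$ from $n$ samples. Draw $\theta$ uniformly, and run the learner on a sample from $\mathsf D_\theta^n$ to obtain $\Pi$. Then draw a fresh uniform context $X$ and a prediction $P\sim\Pi_X$. Guess that $\theta_X=1$ if the last coordinate of $P-X$ is at least $\eta/2$, and that $\theta_X=0$ otherwise.

The guess is right whenever $\|P-v_\theta(X)\|<\eta/2$. The learner fails with probability at most $1/3$. When it succeeds, Proposition~\ref{prop:tail} with $t=\eta/2$ bounds the probability of a wrong guess by $1/12$. So the guess is wrong with probability at most $5/12$.

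Now condition on $X=x$ and on all bits of $\theta$ except $\theta_x$. The guess becomes a randomized test between two equally likely laws of the sample. The two data distributions differ only in the outcome law at $x$, which has mass $Q^{-k}$. By condition~(v) and the chain rule, the divergence between the sample laws is at most $nQ^{-k}C_{\mathrm{KL}}\eta^2$. Applying \ref{f:test} and averaging over the conditioning gives
\[
\frac5{12}\ge\frac12\left(1-\sqrt{\frac{nC_{\mathrm{KL}}\eta^2}{2Q^k}}\right),
\qquad\text{so}\qquad
n\ge\frac{Q^k}{18C_{\mathrm{KL}}\eta^2}\ge\frac{(d/4)^k}{18C_{\mathrm{KL}}}\,(216A\eps)^{-(k+2)} .\qedhere
\]
\end{proof}

\section{The Upper Bound}\label{sec:upper}

The learner reads the sample one point at a time, forms a prediction rule before each point, and returns the average of these rules.

\subsection{Regularity Assumptions and Main Result}

The following is \cite[Assumption~4.1]{lbpk} without its compactness and continuity requirements.

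\begin{assumption}[Convexity, Boundedness, and Rounding]\label{ass:upper}
There are positive constants $R_{\max}$ and $C_{\mathrm{grid}}$ such that:
\begin{enumerate}[label=(\roman*)]
\item $\mathcal M$ is convex;
\item $\|R(p,y)\|\le R_{\max}$ for all $p\in\mathcal P$ and $y\in\mathcal Y$;
\item for each integer $Q\ge1$, there is a set $\mathcal P_Q\subset\mathcal P$ of at most $C_{\mathrm{grid}}Q^k$ points with $\min_{p\in\mathcal P_Q}\|R(p,\mu)\|\le C_{\mathrm{grid}}/Q$ for all $\mu\in\mathcal M$.
\end{enumerate}
\end{assumption}

\begin{theorem}[Upper Bound]\label{thm:upper}
Under Assumption~\ref{ass:upper}, there is $C_1$, depending only on $k$, $R_{\max}$, and $C_{\mathrm{grid}}$, with the following property. For every $\eps\in(0,1)$, there is a learner with finitely supported output that achieves error $\eps$ for every $\mathcal M$-compatible $\mathsf D$ and every finite $\mathcal G$, provided that
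\[
n\ge C_1\bigl(\eps^{-(k+2)}+\eps^{-2}\log|\mathcal G|\bigr).
\]
\end{theorem}

\subsection{The Online Forecaster and Its Objectives}

Set $H:=kR_{\max}$ and $Q:=\lceil3kC_{\mathrm{grid}}/\eps\rceil$. Then each $\mu\in\mathcal M$ has a point $p\in\mathcal P_Q$ with $\|R(p,\mu)\|_1\le\eps/3$. Let $\Delta(\mathcal P_Q)$ be the set of distributions on $\mathcal P_Q$. For an array $a$ indexed by $\mathcal P_Q\times[k]$, write $a_p\in\R^k$ for its row at $p$.

The objectives are indexed by $\mathcal I:=\mathcal G\times\{\pm1\}^{\mathcal P_Q\times[k]}$. For $i=(g,s)\in\mathcal I$ and a measurable rule $\pi:\mathcal X\to\Delta(\mathcal P_Q)$, define
\[
\phi_i(\pi;x,y):=g(x)\sum_{p\in\mathcal P_Q}\pi(p\mid x)\,\langle s_p,R(p,y)\rangle\in[-H,H].
\]
This is linear in $\pi$. Writing each absolute value in the definition of the error as a maximum over a sign gives
\begin{equation}\label{eq:signs}
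\MCErr^\Gamma_{\mathsf D}(\pi;\mathcal G)=\max_{i\in\mathcal I}\int\phi_i(\pi;x,y)\,d\mathsf D(x,y).
\end{equation}

\begin{lemma}[One Round]\label{lem:round}
There is a Borel map $q:[-1,1]^{\mathcal P_Q\times[k]}\to\Delta(\mathcal P_Q)$ such that, for every $a$, the distribution $q=q(a)$ satisfies
\begin{equation}\label{eq:round}
\sum_{p\in\mathcal P_Q}q_p\,\langle a_p,R(p,\mu)\rangle\le\frac{2\eps}3\qquad\text{for all }\mu\in\mathcal M .
\end{equation}
\end{lemma}

\begin{proof}
Fix $a$. The vectors $(\langle a_p,R(p,\mu)\rangle)_{p\in\mathcal P_Q}$ with $\mu\in\mathcal M$ form a bounded convex set. Each has an entry at most $\eps/3$, so this set is disjoint from the orthant $(\eps/3,\infty)^{\mathcal P_Q}$. Let $q$ separate the two sets as in \ref{f:separate}. It is nonnegative, since $\langle q,\cdot\rangle$ is bounded below on the orthant. After normalization to a distribution, it satisfies \eqref{eq:round} with $\eps/3$ on the right. By boundedness, any sufficiently close rational distribution satisfies \eqref{eq:round}.

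Enumerate the rational distributions, and let $q(a)$ be the first that satisfies \eqref{eq:round}. For each fixed distribution, the set of $a$ satisfying \eqref{eq:round} is closed. Hence this choice is Borel.
\end{proof}

Put $\Lambda:=\log(6|\mathcal I|)$ and suppose that
\begin{equation}\label{eq:n}
n\ge\max\{1,\ 144H^2/\eps^2\}\,\Lambda .
\end{equation}
Since $\Lambda=O(\eps^{-k}+\log|\mathcal G|)$, this follows from the hypothesis of Theorem~\ref{thm:upper} for a suitable $C_1$. Let $\alpha:=H^{-1}\sqrt{\Lambda/n}$ and $W_0(i):=1$. For $t=1,\dots,n$, the forecaster defines
\[
\pi_t(\cdot\mid x):=q\left(\frac{\sum_{(g,s)\in\mathcal I}W_{t-1}(g,s)\,g(x)\,s}{\sum_{i\in\mathcal I}W_{t-1}(i)}\right).
\]
It then reads the sample point $(X_t,Y_t)$ and updates
\[
h_t(i):=\phi_i(\pi_t;X_t,Y_t),\qquad W_t(i):=W_{t-1}(i)\exp(\alpha h_t(i)).
\]
The output is $\Pi:=\frac1n\sum_{t=1}^n\pi_t$.

\subsection{Analysis of the Averaged Predictor}

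\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Let $\E_t$ denote expectation given the first $t-1$ sample points. These determine $\pi_t$, so $\bar h_t(i):=\E_th_t(i)=\int\phi_i(\pi_t;\cdot)\,d\mathsf D$. By \eqref{eq:signs} and linearity,
\[
\MCErr^\Gamma_{\mathsf D}(\Pi;\mathcal G)=\max_{i\in\mathcal I}\frac1n\sum_{t=1}^n\bar h_t(i).
\]
Apply \eqref{eq:round} with $\mu$ the conditional outcome law at $x$, and integrate over $x$. This gives
\begin{equation}\label{eq:weighted}
\sum_iW_{t-1}(i)\,\bar h_t(i)\le\frac{2\eps}3\sum_iW_{t-1}(i).
\end{equation}
Define a second family of weights by $V_0(i):=1$ and $V_t(i):=V_{t-1}(i)\exp(\alpha\bar h_t(i)-\alpha h_t(i))$. We have $|\alpha h_t(i)|\le\sqrt{\Lambda/n}\le1$, and $e^u\le1+u+u^2$ for $|u|\le1$. Hence
\[
\E_t\exp(\pm\alpha h_t(i))\le1\pm\alpha\bar h_t(i)+\Lambda/n .
\]
Use the plus sign together with \eqref{eq:weighted} for $W$, and the minus sign for $V$. With $1+u\le e^u$, iterating over $t$ gives
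\[
\E\sum_iW_n(i)\le|\mathcal I|\exp\Bigl(\frac{2\eps\alpha n}3+\Lambda\Bigr),
\qquad
\E\sum_iV_n(i)\le|\mathcal I|\exp(\Lambda).
\]
By Markov's inequality, with probability at least $2/3$ neither sum exceeds six times its bound. Since $6|\mathcal I|=\exp(\Lambda)$, on this event every $i\in\mathcal I$ satisfies
\[
\frac1n\sum_{t=1}^n\bar h_t(i)=\frac{\log\bigl(W_n(i)V_n(i)\bigr)}{\alpha n}
\le\frac{2\eps}3+\frac{4\Lambda}{\alpha n}
=\frac{2\eps}3+4H\sqrt{\frac\Lambda n}\le\eps ,
\]
where the last step is \eqref{eq:n}.
\end{proof}

Theorems~\ref{thm:lower} and~\ref{thm:upper} together give the exact order.

\begin{corollary}[Sharp Sample Complexity]\label{cor:sharp}
Under Assumptions~\ref{ass:lower} and~\ref{ass:upper}, for every fixed $k\ge1$ and $\kappa>0$,
\[
\SC^{(\kappa)}_{\Gamma,\mathcal M}(\eps)=\Theta\bigl(\eps^{-(k+2)}\bigr)\qquad\text{as }\eps\to0 .
\]
\end{corollary}

\begin{remark}[Approximate Solvers]
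The analysis uses only \eqref{eq:round} and measurability. The proof of Lemma~\ref{lem:round} shows that the minimax value of the left side of \eqref{eq:round} is at most $\eps/3$. Thus any measurable solver with additive accuracy $\rho\le\eps/3$ can serve as $q$. This includes the oracle-based polynomial-time solver of \cite[Section~4.5]{lbpk}, which we do not revisit.
\end{remark}

\section{Canonical Instantiations}\label{sec:examples}

\subsection{Scalar and Vector Means}

Let $\mathcal Y=\mathcal P=[0,1]^k$, let $\mathcal M$ contain all laws, and take $\Gamma(\mu)=\E_\mu Y$ and $R(p,y)=p-y$. For $v\in[1/4,3/4]^k$, let $\mu_v$ be the product of Bernoulli laws with means $v_j$. Then $R(p,\mu_v)=p-v$, which gives conditions (i)--(iv) of Assumption~\ref{ass:lower}. Condition~(v) follows from
\[
\KL(\mu_v\|\mu_{v'})\le\sum_{j=1}^k\frac{(v_j-v_j')^2}{v_j'(1-v_j')}\le\frac{16}3\|v-v'\|_2^2 .
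\]
Assumption~\ref{ass:upper} holds with $\mathcal P_Q=\{0,1/Q,\dots,1\}^k$. So Corollary~\ref{cor:sharp} applies. For $k=1$, it sharpens the rate $\widetilde\Theta(\eps^{-3})$ of~\cite{clnr} to $\Theta(\eps^{-3})$ for every $\kappa>0$.

\subsection{Multilevel Examples}

Both assumptions are verified in \cite[Section~5]{lbpk} for the three properties below. Combining those verifications with Corollary~\ref{cor:sharp} gives the following sample complexities for every fixed $\kappa>0$.
\begin{enumerate}[label=(\roman*)]
\item Mean and mean absolute deviation, over all laws on $[0,1]$: $\Theta(\eps^{-4})$.
\item Mean, variance, and skewness, over laws on $\{0,1/3,2/3,1\}$ that give each point mass at least a fixed $h\in(0,1/4)$: $\Theta(\eps^{-5})$.
\item Quantile and conditional value at risk at a fixed level $\tau\in(0,1)$, over laws on $[0,1]$ whose density lies between two fixed constants, one in $(0,1)$ and one in $(1,\infty)$: $\Theta(\eps^{-4})$.
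\end{enumerate}

\end{document}
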